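# The converse of a multiplier rule on a metric space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplier rule of McAsey and Mou for problems on complete metric spaces assumes that the constraint set is a closed, convex, finite codimensional subset of a Banach space with strictly convex dual. We prove that finite codimensionality is necessary when the space has Efremov's property, or is built from such spaces by countably many extensions. Assuming $\mathfrak p=\mathfrak c$, a consequence of the continuum hypothesis, we construct a space with locally uniformly convex dual in which it is not necessary.

*Keywords:* Multiplier rule; Derivate; Finite codimensionality; Sequential normal compactness

## 1. Introduction

When a constraint $S(w)\in Q$ is posed in an infinite dimensional space $Z$, approximate multipliers of norm one may converge weak\* to zero, and nontrivial multipliers may fail to exist; see [5] for example. McAsey and Mou [13, Theorem 6] obtain them for problems on any complete metric space, provided that $Z^*$ is strictly convex and the closed convex set $Q$ is finite codimensional. This condition comes from control theory [9], and a version that also involves the map $S$ is studied in [10]. We ask whether any weaker condition on the closed convex set $Q$ alone would do.

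For such sets, finite codimensionality is the compactly epi-Lipschitzian property [4], which can be expressed through nets of normals. Its sequential counterpart, sequential normal compactness, is a standard hypothesis in optimality conditions; see [14], and [15] for related results on metric spaces. The work closest to ours is that of Fabian and Mordukhovich [8]. They show that the net and sequence properties agree in a class of spaces containing the weakly compactly generated ones. They also separate the two properties in a space of continuous functions on $[0,\omega_1]$. That example lies outside the setting of [13], since by Talagrand [16] the space has no equivalent norm with strictly convex dual.

In Section 2 we prove a converse to the multiplier rule (Theorem 5) for spaces built by countably many extensions from spaces with Efremov's property. In such a space, the rule fails at every point of every closed convex set that is not finite codimensional. Besides the weakly compactly generated spaces, this covers all Johnson–Lindenstrauss spaces and all $C(L)$ with $L$ compact and scattered of countable height. In these spaces sequences need not describe weak\* closures.

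In Section 3 we assume $\mathfrak p=\mathfrak c$ and show that the converse is false in the full setting of [13] (Theorem 9). We construct a space with locally uniformly convex dual, and in it a generating cone with empty interior for which the rule always holds. Thus ZFC, if consistent, cannot prove that the hypothesis on $Q$ in [13] is the best possible. We do not decide whether such an example exists without an additional axiom.

## 2. A converse to the multiplier rule

All Banach spaces are real. We write $B_Z$ for the closed unit ball of $Z$, $X^\perp$ for the annihilator of $X\subset Z$, and $\operatorname{co}$ and $\overline{\operatorname{co}}^{\,*}$ for the convex hull and its weak\* closure. Standard facts about Banach spaces can be found in [7].

Throughout, $Q\subset Z$ is nonempty, closed and convex. Given a complete metric space $(\mathcal W,d)$ and a continuous map $(J,S):\mathcal W\to\mathbb R\times Z$, we study the following.

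**Problem.**
$$\text{minimize } J(w)\ \text{ over all } w\in\mathcal W \text{ such that } S(w)\in Q. \tag{1}$$

We first recall the derivates of [13].

**Definition 1.** Let $F$ map $\mathcal W$ into a Banach space $X$, and let $x\in X$.

(a) For $\delta\ge0$, we write $x\in D^\delta F(w)$ if there are $d^i\downarrow0$ and $w^i\in\mathcal W$ with $d(w^i,w)\le d^i$ and
$$\limsup_{i\to\infty}\left\|\frac{F(w^i)-F(w)}{d^i}-x\right\|\le\delta .$$
This always holds with $\delta=\|x\|$. By a diagonal argument there is a least such $\delta$, which we call $\delta_x(w)$.

(b) We call $x$ a *sequential strict derivate* at $w_0$, and write $x\in D_sF(w_0)$, if $\delta_x(w_k)\to0$ whenever $w_k\to w_0$.

**Definition 2.** Let $q\in Q$.

(a) $Q$ is *finite codimensional* if the closed span of $Q-q$ has finite codimension and $Q-q$ has an interior point relative to it. This does not depend on $q$.

(b) $Q$ *admits the multiplier rule at* $q$ if, for every Problem (1) and every minimum point $w_0$ with $S(w_0)=q$, there is a nonzero $(\psi^0,\psi)\in[0,\infty)\times Z^*$ such that
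$$\psi^0z^0+\langle\psi,z\rangle\ge0\quad\text{for all }(z^0,z)\in D_s(J,S)(w_0), \tag{2}$$
$$\langle\psi,\eta-q\rangle\le0\quad\text{for all }\eta\in Q. \tag{3}$$

(c) For $f\in Z^*$ let
$$\sigma_q(f)=\sup\{\langle f,\eta-q\rangle:\eta\in Q,\ \|\eta-q\|\le1\}.$$
$Q$ is *sequentially normally compact* (SNC) at $q$ if there is no weak\* null sequence $f_n$ with $\|f_n\|=1$ and $\sigma_q(f_n)\to0$.

Part (c) is the form that the SNC property of [14] takes for convex sets. By convexity it is unchanged by an equivalent renorming. The theorem of McAsey and Mou states that if $Z^*$ is strictly convex and $Q$ is finite codimensional, then $Q$ admits the multiplier rule at each of its points.

The first proposition translates our question into one about sequences. The convex function in part (a) is of the kind used by Borwein and Fabian [3]. Part (b) is what the penalization argument of [13] gives.

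**Proposition 1.** (a) *Suppose that $Q$ is not SNC at $q$. Then there is a closed set $\mathcal W\subset\mathbb R\times Z$, with the maximum norm, such that for $J(t,z)=t$ and $S(t,z)=z$ the point $w_0=(0,q)$ solves (1) and $D_s(J,S)(w_0)$ contains the open unit ball. In particular, only $(\psi^0,\psi)=0$ satisfies (2).*

(b) *If $Z^*$ is strictly convex and $Q$ is SNC at $q$, then $Q$ admits the multiplier rule at $q$.*

**Proof.** We may assume that $q=0$.

(a) Take a weak\* null sequence of unit functionals $f_n$ with $\sigma_0(f_n)\to0$. Put $a_n=\sigma_0(f_n)+1/n$ and
$$\varphi(z)=\sup_n\big(\langle f_n,z\rangle-a_n\big),\qquad \mathcal W=\{(t,z):\|z\|\le1,\ t^2\le\varphi(z)\}.$$
The function $\varphi$ is Lipschitz. It is nonnegative because the terms in the supremum tend to zero, and it vanishes on $Q\cap B_Z$. So $\mathcal W$ is closed, every feasible point has $t=0$, and $w_0$ is a minimum point.

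Fix $x=(\tau,v)$ with $|\tau|<1$ and $\|v\|<1$, and let $0<\delta<1-\|v\|$. Choose $N$ with $|\langle f_n,v\rangle|\le\delta/4$ for $n>N$, and unit vectors $e_n$ with $\langle f_n,e_n\rangle\ge3/4$. Let $w=(t,z)\in\mathcal W$ satisfy
$$|t|<\delta/8,\qquad \|z\|<\min\{1,a_1,\dots,a_N\}.$$
The first $N$ terms defining $\varphi(z)$ are negative. Hence for each $s>0$ there is $n>N$ with $\langle f_n,z\rangle-a_n\ge t^2-s^2$. For $s\le\delta/8$ this gives
$$\varphi(z+sv+s\delta e_n)\ge t^2-s^2+s\delta/2\ge t^2+s\delta/4+s^2\ge(t+s\tau)^2 .$$
Thus $w_s=w+sx+s\delta(0,e_n)$ lies in $\mathcal W$ for all small $s$, and $d(w_s,w)\le s$. So $\delta_x(w)\le\delta$ on a neighborhood of $w_0$. Since $\delta$ can be arbitrarily small, $x\in D_s(J,S)(w_0)$.

(b) Let $w_0$ solve (1), with $S(w_0)=0$ and, as we may assume, $J(w_0)=0$. Give $\mathbb R\times Z$ the norm $(t^2+\|z\|^2)^{1/2}$, whose dual is strictly convex. Let $d_C$ be the distance to $C=(-\infty,0]\times Q$. The function
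$$J_k(w)=d_C\big(J(w)+k^{-2},S(w)\big)$$
is strictly positive and equals $k^{-2}$ at $w_0$. Ekeland's principle gives $w_k$ with $d(w_k,w_0)\le1/k$ and
$$J_k(w)\ge J_k(w_k)-d(w,w_k)/k\quad\text{for all } w. \tag{4}$$
The points $y_k=(J(w_k)+k^{-2},S(w_k))$ lie outside $C$ and tend to $0$. The subdifferential $\partial d_C(y_k)$ is a nonempty convex subset of the dual unit sphere. It is therefore a single point $\ell_k=(\psi_k^0,\psi_k)$, the Gateaux derivative of $d_C$ at $y_k$.

Apply (4) to the points $w^i$ of Definition 1. Since $d_C$ is $1$-Lipschitz and convex, we obtain
$$\langle\ell_k,x\rangle\ge-1/k-\delta_x(w_k)\quad(x\in\mathbb R\times Z),\qquad \langle\ell_k,c\rangle\le\|y_k\|\quad(c\in C).$$
Every weak\* cluster point $(\psi^0,\psi)$ of $(\ell_k)$ therefore satisfies $\psi^0\ge0$, (2) and (3). If zero were the only cluster point, then $\ell_k\to0$ weak\*. This would give $\|\psi_k\|\to1$ and $\sigma_0(\psi_k)\le\|y_k\|\to0$, contrary to the SNC property. □

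Let $N_Q(q)=\{f:\sigma_q(f)=0\}$ be the normal cone at $q$. It is convex and weak\* closed. The next lemma shows that it must be very large if SNC holds without finite codimensionality. The first part of the proof recovers an implication from [4].

**Lemma 2.** *Suppose that $Q$ is SNC at $q$ and is not finite codimensional. Then $N_Q(q)\cap X^\perp\ne\{0\}$ for every separable subspace $X\subset Z$.*

**Proof.** Let $q=0$, $Q_1=Q\cap B_Z$ and $Z_0=\operatorname{span}Q_1=\operatorname{span}Q$. Suppose that for some finite dimensional subspace $Y$ and some $\varepsilon>0$,
$$\sigma_0(f)+\|f|_Y\|\ge\varepsilon\|f\|\quad\text{for all } f\in Z^*. \tag{5}$$
The left side is the support function of the closed convex set $Q_1+B_Y$, so $\varepsilon B_Z\subset Q_1+B_Y$. Hence $Z_0$ has finite codimension. Any linear projection $P$ onto $Z_0$ satisfies $P(\varepsilon B_Z)\subset Q_1+PB_Y$, so $P$ is bounded and $Z_0$ is closed.

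The set $PB_Y$ lies in the convex hull of finitely many points of $Z_0$. Write them as $t(a_i-b_i)$, $1\le i\le N$, with $t>0$ and $a_i,b_i\in Q_1$, and put $b=t\sum_i b_i$. Then $b+PB_Y\subset tNQ_1$, and so
$$b+\varepsilon B_{Z_0}\subset(1+tN)Q_1.$$
This makes $Q$ finite codimensional. Therefore (5) is impossible.

Now take increasing finite dimensional subspaces $Y_n\subset X$ with dense union, and unit functionals $f_n$ with $\sigma_0(f_n)+\|f_n|_{Y_n}\|<1/n$. By the SNC property, $(f_n)$ has a nonzero weak\* cluster point. It lies in $N_Q(0)\cap X^\perp$. □

**Definition 3.** (a) A Banach space $E$ has *Efremov's property* $(\mathcal E)$ if each point in the weak\* closure of a bounded convex set $C\subset E^*$ is the weak\* limit of a sequence in $C$; see [1].

(b) An *$(\mathcal E)$-chain* for $Z$ is an increasing family $(Y_\xi)_{\xi\le\kappa}$ of closed subspaces, where $\kappa$ is a countable ordinal, such that $Y_0=\{0\}$, $Y_\kappa=Z$, each $Y_{\xi+1}/Y_\xi$ has $(\mathcal E)$, and $Y_\xi=\overline{\bigcup_{\eta<\xi}Y_\eta}$ at limit ordinals.

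**Example 1.** (a) Spaces with weak\* angelic dual ball have $(\mathcal E)$, and hence a chain of length one. They include the weakly compactly generated spaces, in particular all separable and all reflexive spaces.

(b) A Johnson–Lindenstrauss space contains $c_0$ with a Hilbert space as quotient, so it has a chain of length two. Its dual ball is not weak\* angelic when the underlying almost disjoint family is maximal. Under the continuum hypothesis the space can even fail $(\mathcal E)$ [1].

(c) Let $L$ be compact, with Cantor–Bendixson derivative $L^{(\kappa)}=\emptyset$ for a countable $\kappa$. The subspaces $Y_\xi=\{z\in C(L):z=0\text{ on }L^{(\xi)}\}$ form an $(\mathcal E)$-chain, because each successive quotient is a space $c_0(I)$.

Property $(\mathcal E)$ produces convex combinations, whose norms may tend to zero, whereas we need unit vectors. Proposition 4 below overcomes this. It uses the following known fact (see [11]), for which we include a proof.

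**Lemma 3.** *If $E$ has $(\mathcal E)$ and $(h_n)$ is bounded in $E^*$, then some sequence $c_k\in\operatorname{co}\{h_n:n\ge k\}$ converges weak\*.*

**Proof.** We may assume that $(h_n)$ does not converge weak\*. Then there are $e\in E$ and subsequences $(h_n')$, $(h_n'')$ with $\langle h_n',e\rangle\to a$ and $\langle h_n'',e\rangle\to a'>a$. If $t_n\to0$ slowly enough in $(0,1)$, then $g_n=(1-t_n)h_n'+t_nh_n''$ satisfies $\langle g_n,e\rangle>a$ for all $n$ beyond some $N$.

A weak\* cluster point $g$ of $(g_n)$ has $\langle g,e\rangle=a$. By $(\mathcal E)$ it is the limit of convex combinations $\sum_{n>N}\lambda_{k,n}g_n$. Evaluation at $e$ shows that $\lambda_{k,n}\to0$ for each $n$. Pass to a subsequence with $\sum_{n<k}\lambda_{k,n}<1/k$, delete the terms with $n<k$, and rescale the remaining coefficients to have sum one. □

**Proposition 4.** *Let $E$ have $(\mathcal E)$, let $V$ be a Banach space, and let $R:V\to E^*$ be bounded and linear. Let $\Sigma$ be the set of unit vectors of a convex cone $K\subset V$. If $0$ is in the weak\* closure of $R\Sigma$, then $R\Sigma$ contains a weak\* null sequence.*

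**Proof.** Suppose not. Then a bounded sequence in $K$ whose image is weak\* null must tend to zero in norm. By $(\mathcal E)$, for every $H\subset\Sigma$,
$$0\in\overline{\operatorname{co}}^{\,*}RH\quad\Longrightarrow\quad\operatorname{dist}(0,\operatorname{co}H)=0. \tag{6}$$
We shall reach a contradiction by finding a weakly null sequence in $\Sigma$. The method is a Ramsey argument in the spirit of Mathias [12].

Take an ultrafilter on $\Sigma$ along which $Rf\to0$ weak\*. By (6) it contains no set $\{f\in\Sigma:\phi(f)\ge\varepsilon\}$ with $\phi\in V^*$ and $\varepsilon>0$. Hence $0$ is in the weak closure of $\Sigma$. By Kaplansky's theorem, it is in the weak closure of a countable subset. So there are $f_n\in\Sigma$ and a free ultrafilter $\mathcal U$ on $\mathbb N$ along which $Rf_n\to0$ weak\*.

A *schedule* is a decreasing sequence $A=(A_k)_{k\ge0}$ of members of $\mathcal U$ with $\min A_k>k$. A finite or infinite sequence $n_1,n_2,\dots$ *follows* $A$ if $n_i\in A_{n_{i-1}}$ for each $i$, where $n_0=0$. Such a sequence is strictly increasing, and its subsequences also follow $A$.

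*Step 1. Every schedule $A$ is followed by an infinite sequence $(n_i)$ with $\operatorname{dist}(0,\operatorname{co}\{f_{n_i}\})=0$.*

Let $T$ be the set of all weak\* limits of sequences $c_k\in\operatorname{co}\{Rf_{n_i}:i\ge k\}$, where $(n_i)$ ranges over the infinite sequences following $A$. Let $O$ be a closed convex weak\* neighborhood of $0$. Some sequence following $A$ has all $Rf_{n_i}\in O$, so $T$ meets $O$ by Lemma 3. Thus $0$ is in the weak\* closure of $T$. Applying $(\mathcal E)$ to $\operatorname{co}T$, we find $g_1,g_2,\ldots\in T$ with $0\in\overline{\operatorname{co}}^{\,*}\{g_j\}$.

For each $j$ fix sequences $(n_i^j)_i$ and $(c_k^j)_k$ which show that $g_j\in T$. Each $c^j_k$ involves only a finite segment $n_k^j,\dots,n_l^j$. If a finite sequence following $A$ ends with $m$ and $k>m$, then $n_k^j\in A_m$. So this segment can be appended, and the result still follows $A$.

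Append segments in this way, using every $j$ infinitely often. For the resulting sequence $(n_i)$, the set $\overline{\operatorname{co}}^{\,*}\{Rf_{n_i}\}$ contains every $g_j$, and hence $0$. Now apply (6).

*Step 2. For each $\varepsilon>0$ there is a schedule such that every infinite sequence following it has $\operatorname{dist}(0,\operatorname{co}\{f_{n_i}\})<\varepsilon$.*

We assign ordinal ranks to some finite sets $s\subset\mathbb N$. The set $s$ has rank $0$ if $\operatorname{co}\{f_n:n\in s\}$ contains a vector of norm less than $\varepsilon$. A set not yet ranked receives rank $\xi>0$ if
$$B_s=\{n:s\cup\{n\}\text{ has rank less than }\xi\}$$
belongs to $\mathcal U$. If $s$ has rank $0$, put $B_s=\mathbb N$. If $s$ never receives a rank, let $B_s$ be the set of $n$ for which $s\cup\{n\}$ has no rank. This set too belongs to $\mathcal U$, since otherwise its complement would, and $s$ would be ranked. Define a schedule by
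$$A_k=\{n>k\}\cap\bigcap_{s\subset\{1,\dots,k\}}B_s .$$
If $\emptyset$ had no rank, then no initial segment of a sequence following $A$ would have a rank. This contradicts Step 1. So $\emptyset$ has a rank. Along any sequence following $A$, the ranks of the initial segments then decrease until they reach $0$.

*Step 3.* Let $A^j$ be the schedule of Step 2 for $\varepsilon=1/j$, and choose $n_i\in\bigcap_{j\le i}A^j_{n_{i-1}}$. Every subsequence of $(n_i)_{i\ge j}$ follows $A^j$. Hence every subsequence of $(f_{n_i})$ has convex combinations of arbitrarily small norm. It follows that $f_{n_i}\to0$ weakly, so $Rf_{n_i}\to0$ weak\*. This is the required contradiction. □

We can now prove the converse.

**Theorem 5** (Converse to the multiplier rule). *Suppose that $Z$ has an $(\mathcal E)$-chain and that the closed convex set $Q\subset Z$ is not finite codimensional. Then $Q$ is SNC at none of its points and admits the multiplier rule at none of its points.*

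*Consequently, if $Z$ has an $(\mathcal E)$-chain and $Z^*$ is strictly convex, a closed convex set admits the multiplier rule at a given point if and only if it is finite codimensional.*

**Proof.** Suppose that $Q$ is SNC at $q$, and put $N=N_Q(q)$. Let $\xi\le\kappa$ be the least ordinal for which there is a separable subspace $X$ with
$$N\cap X^\perp\cap Y_\xi^\perp=\{0\}. \tag{7}$$
Such an ordinal exists because $Y_\kappa=Z$, and $\xi>0$ by Lemma 2. Fix this $X$. We claim that there are unit functionals $f_n\in N\cap X^\perp$ tending to zero pointwise on $Y_\xi$.

If $\xi$ is a limit ordinal, take $\xi_n\uparrow\xi$ with $\xi_n<\xi$. By minimality there are unit functionals $f_n\in N\cap X^\perp\cap Y_{\xi_n}^\perp$, and these will do.

If $\xi=\eta+1$, let $V=Y_\eta^\perp$ and $K=N\cap X^\perp\cap V$, and let $R:V\to(Y_\xi/Y_\eta)^*$ be restriction. Adding finitely many vectors to $X$ keeps it separable. So, by minimality, every finite subset of $Z$ is annihilated by a unit vector of $K$. Proposition 4 now gives the claim.

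By (7), zero is the only weak\* cluster point of $(f_n)$, so $f_n\to0$ weak\*. Since $\sigma_q(f_n)=0$, this contradicts the SNC property. The remaining assertions follow from Proposition 1(a) and [13, Theorem 6]. □

One half of the converse holds in every Banach space. If the closed span $Z_0$ of $Q-q$ has infinite codimension, the Josefson–Nissenzweig theorem gives a weak\* null sequence of unit vectors in $Z_0^\perp=(Z/Z_0)^*$, and Proposition 1(a) applies. So only the requirement of a relative interior point can ever be relaxed.

## 3. A multiplier rule without finite codimensionality

Let $\mathfrak c$ be the cardinality of the continuum and $\Gamma$ the set of ordinals below $\mathfrak c$. The axiom $\mathfrak p=\mathfrak c$ is statement (P) below, and it implies (B); see [6].

**(P)** If fewer than $\mathfrak c$ subsets of a countably infinite set have all their finite intersections infinite, then some infinite set is contained in each of them up to a finite set.

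**(B)** Any family of fewer than $\mathfrak c$ functions $\mathbb N\to\mathbb N$ is eventually dominated by a single function.

Under the continuum hypothesis both statements are diagonal arguments. They also follow from Martin's axiom.

We shall build a lattice of functions on $\Gamma$ on which no sequence of probability measures tends to zero. The recursion follows the pattern of the classical constructions of locally compact, countably compact spaces [6]. Treating sequences of convex combinations one at a time is an idea from [1, Section 4].

In our construction, point evaluations accumulate only at multiples of point evaluations, with a factor of at most $1/2$. Weighted relations between evaluations are familiar from the theory of $M$-spaces; see [2] for example. Here they are what makes a strictly convex dual norm possible.

Let $\mathbb D=\{0,1,\frac12,\frac14,\dots\}$. For $z\in\ell_\infty(\Gamma)$ and an ultrafilter $\mathcal U$ on $\Gamma$, write $z(\mathcal U)=\lim_{\mathcal U}z$. The symbol $\wedge$ denotes the pointwise minimum.

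**Definition 4.** (a) A *triangular family* of length $\beta\le\mathfrak c$ consists of countably supported functions $x_\alpha:\Gamma\to\mathbb D$, $\alpha<\beta$, with
$$x_\alpha(\gamma)\le\tfrac12\ \ (\gamma<\alpha),\qquad x_\alpha(\alpha)=1,\qquad x_\alpha(\gamma)=0\ \ (\gamma>\alpha).$$

(b) The *root* of an ultrafilter $\mathcal U$ is the least $\alpha<\beta$ with $x_\alpha(\mathcal U)>0$, if there is one.

(c) A function $z\in\ell_\infty(\Gamma)$ is *coherent* for the family if
$$z(\mathcal U)=x_\alpha(\mathcal U)\,z(\alpha)\quad\text{whenever }\mathcal U\text{ has root }\alpha. \tag{8}$$
The family is *coherent* if all its members are.

Both sides of (8) are lattice homomorphisms in $z$, so the coherent functions form a closed vector sublattice of $\ell_\infty(\Gamma)$. For $z=x_\xi$, equation (8) is trivial if $\xi=\alpha$ and reads $0=0$ if $\xi<\alpha$. Hence a triangular family is coherent as soon as each member is coherent for the family of its predecessors.

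**Lemma 6.** *Let $(x_\alpha)_{\alpha<\beta}$ be coherent and let $\gamma<\beta$. The vector lattice generated by the family contains $\mathbb D$-valued functions $u_{\gamma,k}\le x_\gamma$ that decrease pointwise to $1_{\{\gamma\}}$ as $k\to\infty$. Moreover,*
$$\lim_{k\to\infty}\|u_{\gamma,k}\wedge x_\alpha\|_\infty\le x_\alpha(\gamma)\quad\text{for all }\alpha<\beta. \tag{9}$$

**Proof.** Write $\operatorname{supp}x_\gamma\setminus\{\gamma\}$ as an increasing union of finite sets $F_k$. Put $y_k=\max_{\xi\in F_k}x_\xi$, with $y_k=0$ if $F_k$ is empty, and
$$u_{\gamma,k}=x_\gamma\wedge(2x_\gamma-y_k)^+ .$$
If $s,t\in\mathbb D$ and $t>s$, then $t\ge2s$. So $u_{\gamma,k}$ equals $x_\gamma$ where $y_k\le x_\gamma$, and equals $0$ elsewhere. Since $y_k(\gamma)=0$ and $y_k=1>x_\gamma$ on $F_k$, the first assertion follows.

If (9) fails, there is $c>x_\alpha(\gamma)$ for which the decreasing sets $\{u_{\gamma,k}\wedge x_\alpha\ge c\}$ are all nonempty. Let $\mathcal U$ be an ultrafilter containing them. Since $x_\alpha(\mathcal U)\ge c>0$, it has a root $\xi$. By (8), $z(\xi)\ge z(\mathcal U)$ for every coherent $z\ge0$. Thus $u_{\gamma,k}(\xi)\ge c$ for all $k$, which forces $\xi=\gamma$. But then $x_\alpha(\gamma)\ge x_\alpha(\mathcal U)\ge c$, a contradiction. □

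A *probability vector* is a nonnegative element of $\ell_1(\Gamma)$ of norm one, which we also regard as a measure. The next proposition is the only place where the additional axiom is used.

**Proposition 7.** *Assume $\mathfrak p=\mathfrak c$. There is a coherent family $(x_\alpha)_{\alpha<\mathfrak c}$ such that no sequence of probability vectors $\mu_n$ satisfies $\langle\mu_n,x_\alpha\rangle\to0$ for all $\alpha$.*

**Proof.** There are $\mathfrak c$ sequences of probability vectors. Assign one to each $\beta<\mathfrak c$ so that every sequence is assigned to cofinally many $\beta$.

Suppose that a coherent family $(x_\alpha)_{\alpha<\beta}$ has been defined, and let $(\mu_n)$ be the sequence assigned to $\beta$. Call $\beta$ *active* if all $\mu_n$ are supported in $[0,\beta)$ and $\langle\mu_n,x_\alpha\rangle\to0$ for every $\alpha<\beta$.

An ultrafilter with root $\alpha<\beta$ contains $[0,\alpha]$, so $1_{\{\beta\}}$ is coherent. If $\beta$ is not active, put $x_\beta=1_{\{\beta\}}$. If $\beta$ is active, we construct $x_\beta$ so that
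$$\limsup_{n\to\infty}\langle\mu_n,x_\beta\rangle\ge\tfrac14. \tag{10}$$

Let $\Delta$ be the union of the supports of the $\mu_n$. Let $\Pi$ be the countable set of pairs $(n,F)$ with $F\subset\Delta$ finite and $\mu_n(F)\ge1/2$. For $\alpha<\beta$ and $k\ge1$ put
$$\Pi_{\alpha,k}=\{(n,F)\in\Pi:\ n\ge k,\ x_\alpha\le1/k\text{ on }F\}.$$
Since $\mu_n\{x_\alpha>1/k\}\le k\langle\mu_n,x_\alpha\rangle\to0$, all finite intersections of these sets are infinite. By (P), some infinite $\Pi'\subset\Pi$ is contained in each $\Pi_{\alpha,k}$ up to a finite set. Let $A$ be the union of the sets $F$ occurring in $\Pi'$.

Then $\mu_n(A)\ge1/2$ for infinitely many $n$, and each set $A\cap\{x_\alpha>1/k\}$ is finite. Also $A$ is infinite, because $\mu_n(\{\gamma\})\le\langle\mu_n,x_\gamma\rangle\to0$ for $\gamma<\beta$. Enumerating $A$ without repetition as $\gamma_1,\gamma_2,\dots$, we have
$$\lim_{j\to\infty}x_\alpha(\gamma_j)=0\quad\text{for all }\alpha<\beta.$$

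By (9), for each $\alpha<\beta$ there is $h_\alpha:\mathbb N\to\mathbb N$ such that
$$\|u_{\gamma_j,k}\wedge x_\alpha\|_\infty\le x_\alpha(\gamma_j)+1/j\quad\text{for }k\ge h_\alpha(j).$$
By (B), one function $h$ eventually dominates every $h_\alpha$. The functions $v_j=u_{\gamma_j,h(j)}$ therefore satisfy
$$\lim_{j\to\infty}\|v_j\wedge x_\alpha\|_\infty=0\quad\text{for all }\alpha<\beta. \tag{11}$$
Put $v=\sup_jv_j$. This function is $\mathbb D$-valued, has countable support in $[0,\beta)$, and equals $1$ on $A$.

To see that $v$ is coherent, let $\mathcal U$ have root $\alpha<\beta$. The set $G=\{x_\alpha>\frac12x_\alpha(\mathcal U)\}$ belongs to $\mathcal U$ and contains $\alpha$. Since $x_\alpha$ is bounded away from zero on $G$, (11) shows that $v_j\to0$ uniformly on $G$. So on $G$ the function $v$ is the uniform limit of the coherent functions $\max_{j\le r}v_j$, and (8) passes to the limit.

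Now $x_\beta=1_{\{\beta\}}+\frac12v$ extends the coherent family and satisfies (10). This completes the recursion.

Finally, suppose that probability vectors $\mu_n$ satisfy $\langle\mu_n,x_\alpha\rangle\to0$ for all $\alpha<\mathfrak c$. Since $\mathfrak c$ has uncountable cofinality, $(\mu_n)$ is assigned to some $\beta$ above all its supports. This $\beta$ is active, and (10) gives a contradiction. □

Recall that a norm is *locally uniformly convex* if $2\|f\|^2+2\|f_n\|^2-\|f+f_n\|^2\to0$ implies $\|f_n-f\|\to0$. Such a norm is strictly convex. The norm in part (b) below is a classical one on $\ell_1(\Gamma)$. The point is that it is a dual norm for our predual.

**Proposition 8.** *Let $Z$ be the closed vector sublattice of $\ell_\infty(\Gamma)$ generated by a coherent family of length $\mathfrak c$.*

(a) *The natural pairing identifies $(Z,\|\cdot\|_\infty)^*$ isometrically with $\ell_1(\Gamma)$.*

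(b) *The norm $|||\mu|||=(\|\mu\|_1^2+\|\mu\|_2^2)^{1/2}$ on $\ell_1(\Gamma)$ is locally uniformly convex and is dual to an equivalent norm on $Z$.*

(c) *The positive cone of $Z$ has empty interior.*

**Proof.** Every $z\in Z$ is coherent, and $z(\mathcal U)=0$ if $\mathcal U$ has no root. If $\mathcal U$ is free and has root $\alpha$, then $x_\alpha(\mathcal U)\le1/2$. Therefore
$$|z(\mathcal U)|\le\tfrac12\|z\|_\infty\quad\text{for all }z\in Z\text{ and all free }\mathcal U. \tag{12}$$
Each element of $\ell_\infty(\Gamma)^*$ is a Radon measure on the compact space of ultrafilters. It splits as $\nu+\lambda$, where $\nu\in\ell_1(\Gamma)$, $\lambda$ is carried by the free ultrafilters, and $\|\nu+\lambda\|=\|\nu\|_1+\|\lambda\|$. By (12),
$$\|\lambda|_Z\|\le\tfrac12\|\lambda\|. \tag{13}$$

(a) Let $\nu+\lambda$ be a norm preserving extension of $f\in Z^*$. Then
$$\|\nu\|_1+\|\lambda\|=\|f\|\le\|\nu\|_1+\tfrac12\|\lambda\|.$$
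So $\lambda=0$, and $f$ is represented by $\nu$ with $\|f\|=\|\nu\|_1$. The representation is unique, since $\nu(\gamma)=\lim_k\langle f,u_{\gamma,k}\rangle$ by dominated convergence.

(b) The norm $|||\cdot|||$ is equivalent to $\|\cdot\|_1$, so it is a dual norm if its unit ball is weak\* closed. Let a net $\mu_i$ in this ball converge to $\mu$ pointwise on $Z$. Passing to a subnet, we may assume that $\mu_i$ converges weak\* in $\ell_\infty(\Gamma)^*$ to some $\nu+\lambda$, and that $\|\mu_i\|_1$ and $\|\mu_i\|_2$ converge.

Put $a=\|\nu\|_1$, $b=\|\nu\|_2$ and $m=\|\lambda\|$. Then $a+m\le\lim\|\mu_i\|_1$. Since $\mu_i\to\nu$ coordinatewise, we also have $b\le\lim\|\mu_i\|_2$. By (a) and (13),
$$\|\mu-\nu\|_2\le\|\mu-\nu\|_1\le m/2.$$
Using $b\le a$, we obtain
$$|||\mu|||^2\le\Big(a+\frac m2\Big)^2+\Big(b+\frac m2\Big)^2\le(a+m)^2+b^2\le1 .$$
Thus $|||\cdot|||$ is a dual norm.

Next suppose that $2|||\mu|||^2+2|||\mu_n|||^2-|||\mu+\mu_n|||^2\to0$. This expression is at least
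$$(\|\mu_n\|_1-\|\mu\|_1)^2+\|\mu_n-\mu\|_2^2.$$
So $\mu_n\to\mu$ coordinatewise and $\|\mu_n\|_1\to\|\mu\|_1$. Together these give $\|\mu_n-\mu\|_1\to0$.

(c) An interior point $z$ of the positive cone would satisfy $z\ge\varepsilon x_\gamma$ for some $\varepsilon>0$ and all $\gamma$. Hence $z\ge\varepsilon$ on $\Gamma$. But an ultrafilter containing all the intervals $(\alpha,\mathfrak c)$ has no root, so $z$ tends to zero along it. □

We now combine these results.

**Theorem 9** (Failure of the converse). *Assume $\mathfrak p=\mathfrak c$. There are a Banach space $Z$ with locally uniformly convex dual and a closed convex cone $Q\subset Z$ such that*

(a) *$Q-Q=Z$ and $Q$ has empty interior, so that $Q$ is not finite codimensional;*

(b) *$Q$ is SNC and admits the multiplier rule at each of its points.*

**Proof.** Let $Z$ be the space of Proposition 8 for the family of Proposition 7, and let $Q=\{z\in Z:z\le0\}$. Since $Z$ is a vector lattice, $Q-Q=Z$. The interior of $Q$ is empty by Proposition 8(c). This proves (a).

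Fix $q\in Q$. We check the SNC property in the supremum norm. Let $f\in\ell_1(\Gamma)$, let $F\subset\Gamma$ be finite and nonempty, and put $z_k=\max_{\gamma\in F}u_{\gamma,k}$. Then $q-z_k\in Q$ and $\|z_k\|_\infty\le1$, so
$$\sigma_q(f)\ge-\lim_{k\to\infty}\langle f,z_k\rangle=-\sum_{\gamma\in F}f(\gamma).$$
Consequently $\|f^-\|_1\le\sigma_q(f)$.

Suppose that $\|f_n\|_1=1$, $\sigma_q(f_n)\to0$ and $f_n\to0$ weak\*. Then $\|f_n^-\|_1\to0$. For large $n$, the vectors $f_n^+/\|f_n^+\|_1$ therefore form a weak\* null sequence of probability vectors. This contradicts Proposition 7, so $Q$ is SNC at $q$.

Now give $Z$ the equivalent norm of Proposition 8(b). The SNC property is preserved and $Z^*$ is strictly convex, so Proposition 1(b) yields the multiplier rule. □

Note that the negative cone of $c_0(\Gamma)$ has the same normal cone at the origin as $Q$, in the same dual space $\ell_1(\Gamma)$. By Theorem 5 it admits the multiplier rule nowhere. The difference between the two cones appears only for nonseparable $\mathcal W$. When $\mathcal W$ is separable, some coordinate functional annihilates the range of $S$ and is a multiplier in either case.

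The example also lies close to the spaces covered by Theorem 5. Let $e_\gamma\in Z^*$ be evaluation at $\gamma$, and put $M=\{te_\gamma:t\in\mathbb D,\ \gamma\in\Gamma\}$. Along a free ultrafilter, $e_\gamma$ converges weak\* to $0$ or to $te_\alpha$ with $t\in\mathbb D$ and $t\le1/2$. So every accumulation point of $M$ lies in $\frac12M$. Hence $M$ is weak\* compact, $M^{(k)}\subset2^{-k}M$, and $M^{(\omega+1)}=\emptyset$. The space $(Z,\|\cdot\|_\infty)$ embeds isometrically in $C(M)$, which has an $(\mathcal E)$-chain by Example 1(c). Thus, under $\mathfrak p=\mathfrak c$, finite codimensionality can be necessary for the multiplier rule in a Banach space without being necessary in one of its closed subspaces.
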